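# Compiling Temporal Numeric Planning with Self-Overlap into Discrete and Continuous PDDL+

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal numeric planning with constant duration bounds can be compiled into discrete PDDL+, provided that no action overlaps itself and that the time quantum is small enough for the plan being sought. We remove both conditions. We give a polynomial compilation without events that allows unbounded self-overlap and is sound and complete for every time quantum, and also for continuous time. As in earlier work, time stamps are rational and simultaneous PDDL+ actions are applied in sequence. A plan with $n$ actions becomes one with at most $4n+1$ actions, or $2n+1$ if self-overlap is forbidden. For each fixed quantum, a variant achieves $2n+1$ actions with self-overlap, using at most $2n$ event firings. In continuous time, another variant handles polynomial continuous effects. We also prove two limits on compilations that preserve time stamps.

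## Introduction

A temporal plan specifies which actions to execute, when to start them and for how long. In PDDL 2.1 (Fox and Long 2003), a durative action has conditions and effects at its two ends, and an invariant that must hold in between. PDDL+ (Fox and Long 2006) describes time through instantaneous actions, continuous processes and events. A compilation from the first language to the second makes PDDL+ planners available for temporal problems.

Fox and Long (2006) described such a mapping, with a clock for each durative action. Micheli, Scala, and Valentini (2026), MSV for short, developed it into a polynomial compilation that at most doubles plan length, and showed that it is competitive in practice. Their soundness and completeness theorems are, to our knowledge, the strongest available. They have three restrictions.

- No action may overlap itself. Encodings into timed automata make the same assumption (Gigante et al. 2022; Wang and Abdulaziz 2025). Without it, even propositional temporal planning changes from PSPACE-complete to undecidable (Gigante et al. 2022).
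- Completeness holds only for some time quantum $\delta$, which depends on the unknown plan. The choice of quanta is a known difficulty in PDDL+ (Cardellini et al. 2024).
- The encoding is Zeno in continuous time. MSV leave continuous time and continuous effects as future work.

This paper lifts all three restrictions, keeping the constant duration bounds of MSV. The main obstacle is that a self-overlapping action seems to need one clock per running instance. We replace these clocks by a single fluent that grows exponentially, like a debt with compound interest. A start borrows one unit, and an end repays that unit with the interest for the prescribed duration. An algebraic argument shows that the debt is cleared only if all the repayment times are right.

The table summarizes the results for a plan with $n$ actions. We count event firings because a cascade of events can hide an arbitrary computation (Fox and Long 2006).

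| | Self-overlap | Time model | Actions | Event firings |
|---|---|---|---|---|
| MSV | no | some $\delta$ | $2n$ | at least one per time step |
| Theorems 1, 2 | yes | some $\delta$, or continuous | $4n$ | 0 |
| Theorem 3 | yes | every $\delta$, and continuous | $4n+1$ | 0 |
| Theorem 4 | yes | any given $\delta$ | $2n+1$ | $2n$ |
| Theorem 5 (continuous effects) | yes | continuous | $6n$ | $n$ |

In Theorems 2 and 3, the factor 4 drops to 2 unless an action of variable duration may overlap itself. Theorems 3 and 4 rescale time. Theorem 6 shows that, without changing time stamps, no computable quantum gives completeness. Theorem 7 shows that a single encoding with constant rates and affine effects cannot match Theorems 1 and 2. All our results are theoretical.

## Background

We adapt the formalization of MSV. Numeric expressions are polynomials with rational coefficients. Conditions are Boolean combinations of Boolean fluents and comparisons of expressions.

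**Definition 1.** A **temporal planning problem** is a tuple $\Pi=(F,X,I,A^i,A^d,A^x,G)$ where:

- $F$ and $X$ are finite sets of Boolean and numeric fluents, $I$ gives their initial values (rational on $X$), and $G$ is the goal condition;
- $A^i$ is a finite set of instantaneous actions. Each has a precondition $\mathit{pre}$ and a set $\mathit{eff}$ of effects $f:=\top$, $f:=\bot$, $x:=e$ or $x\mathrel{+}=e$, at most one per fluent, all evaluated in the old state;
- $A^d$ is a finite set of durative actions. Each $a\in A^d$ has rational bounds $0<l_a\le u_a$, instantaneous start and end actions $a_\vdash$ and $a_\dashv$, and an invariant $\gamma_a$;
- $A^x\subseteq A^i\cup A^d$ is the set of *exclusive* actions, which may not overlap themselves.

MSV treat the case in which all actions are exclusive. We split $A^d\setminus A^x$ into $A^{fix}$, where $l_a=u_a$, and $A^{var}$, where $l_a<u_a$.

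The *snap actions* are the members of $A^i$ and all the $a_\vdash$ and $a_\dashv$. A snap action accesses a fluent in up to three *modes*: it reads it (in its precondition or in the right-hand side of an effect), assigns it, or increments it. Two modes *conflict* unless both are reads or both are increments. Two snap actions *interfere* if they access some fluent in conflicting modes.

**Definition 2.** A **temporal plan** is a finite multiset of *instances* $(t,a,d)$ with $t,d\in\mathbb Q_{\ge0}$, where $d=0$ if $a\in A^i$ and $l_a\le d\le u_a$ if $a\in A^d$.

An instantaneous instance places $a$ at time $t$. A durative one places $a_\vdash$ at $t$ and $a_\dashv$ at $t+d$. Let $t_0<\dots<t_{m-1}$ be the resulting times, and let the *happening* $H_j$ be the multiset of snap actions at $t_j$. Let $r_a(t)$ be the number of starts of $a$ minus the number of its ends, both counted up to and including time $t$. The plan is valid if there are states $s_0,\dots,s_m$ such that:

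1. $s_0=I$ and $s_m\models G$;
2. $s_j\models \mathit{pre}_h$ for all $h\in H_j$;
3. $s_{j+1}$ results from applying all of $H_j$ to $s_j$;
4. $s_{j+1}\models\gamma_a$ whenever $r_a(t_j)>0$;
5. no two occurrences in $H_j$ interfere;
6. distinct instances of the same exclusive action have disjoint intervals $[t,t+d]$.

Given condition 5, conditions 2 and 3 say that $H_j$ can be executed sequentially, and the order does not matter. Condition 5 includes the conflict between an assignment and an increment, which the locks of MSV also enforce.

**Definition 3.** A **PDDL+ problem** has fluents, an initial state and a goal as above, and finite sets of actions, events and processes. Actions and events are pairs $(\mathit{pre},\mathit{eff})$. A process has a precondition and effects $\dot x\mathrel{+}=e$, and is *active* when its precondition holds.

A rational $\delta>0$ denotes discrete time, with $\mathbb T_\delta=\delta\mathbb N$. We let $\delta=0$ denote continuous time, with $\mathbb T_0=\mathbb Q_{\ge0}$. Rational time stamps are part of the definition of PDDL+ (Fox and Long 2006, Definition 3).

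**Definition 4.** A **PDDL+ plan** is a finite sequence of timed actions together with an end time $t_e$. All its times are in $\mathbb T_\delta$, in nondecreasing order, and at most $t_e$.

At each time, applicable events fire until none is left. The actions listed for that time are then applied in order, each followed by the events it triggers. This is the sequential reading on which MSV rely, and we use it in both time models. Time then advances as follows.

- If $\delta>0$, each numeric fluent grows by $\delta$ times the sum of its rates in the active processes.
- If $\delta=0$, the numeric fluents follow a continuous real trajectory. Outside finitely many instants, their derivatives are the sums of the active rates. The trajectory is interrupted at the earliest instant at which an event is applicable.

The plan is valid if this run exists and has finitely many event firings, every action is applicable when applied, and the last state at $t_e$ satisfies the goal.

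## Compiling Self-Overlapping Actions into PDDL+

We now build a PDDL+ problem $\bar\Pi$ from $\Pi$. Its central component is a *delay line* $(h,h',d)$, which forces the occurrences of $h'$ to be those of $h$ shifted by exactly $d$.

One line suffices for a fixed duration. For each $a\in A^{var}$ we introduce two *markers* $a_{\min}$ and $a_{\max}$, with precondition $\top$ and no effects. They announce that an instance has reached its lower or upper bound. Snap actions and markers are together called *signals*. The set of lines is

$$
\mathcal L=\{(a_\vdash,a_\dashv,l_a)\mid a\in A^{fix}\}\cup\{(a_\vdash,a_{\min},l_a),(a_\vdash,a_{\max},u_a)\mid a\in A^{var}\}.
$$

We keep the fluents of $\Pi$ with their initial values, and add these numeric fluents.

| Fluent | Initial value | Meaning |
|---|---|---|
| $\mathit{now}$ | 0 | current time |
| $v$ | 0 | time spent violating invariants |
| $c_h$, for each signal $h$ | 0 | number of occurrences of $h$ |
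| $\tau_h$ | $-1$ | time of the latest occurrence of $h$ |
| $z_h$ | 0 | binary record of the multiplicities of $h$ |
| $\lambda_{f,\mu}$, for each $f\in F\cup X$ and mode $\mu$ | $-1$ | time of the latest access to $f$ in mode $\mu$ |
| $q_L$, for each line $L$ | 0 | debt |
| $\kappa_L$ | 1 | amount of one repayment |
| $y_L$ | 0 | clock used to compute $\kappa_L$ |

The goal is

$$
\bar G=G\wedge v=0\wedge\bigwedge_{a\in A^d}c_{a_\vdash}=c_{a_\dashv}\wedge\bigwedge_{L=(h,h',d)\in\mathcal L}(q_L=0\wedge z_h=z_{h'}).
$$

Each signal $h$ gives two actions $\bar h^\beta$, for $\beta\in\{0,1\}$. The action $\bar h^1$ requires $\tau_h<\mathit{now}$ and represents the first occurrence of $h$ at the current time. The action $\bar h^0$ requires $\tau_h=\mathit{now}$ and represents a repetition. The state therefore determines the *bit* $\beta$ of each occurrence. Both actions have the precondition and effects of $h$, and the following additions.

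- **Bookkeeping.** They have the effects $c_h\mathrel{+}=1$, $\tau_h:=\mathit{now}$ and $z_h:=2z_h+\beta$.
- **Locks.** If $h$ accesses $f$ in mode $\mu$, they require $\lambda_{f,\nu}<\mathit{now}$ for each $\nu$ in conflict with $\mu$, and set $\lambda_{f,\mu}:=\mathit{now}$.
- **Borrowing.** For each line $L=(h,\cdot,\cdot)$, they have the effect $q_L\mathrel{+}=\beta$.
- **Repaying.** For each line $L=(\cdot,h,d)$, they require $y_L=d$ and have the effect $q_L\mathrel{+}=-\beta\kappa_L$.

Some signals have one further precondition.

| Signal | Case | Precondition |
|---|---|---|
| $a$ | $a\in A^i\cap A^x$ | $\tau_a<\mathit{now}$ |
| $a_\vdash$ | $a\in A^d\cap A^x$ | $c_{a_\vdash}=c_{a_\dashv}\wedge\tau_{a_\dashv}<\mathit{now}$ |
| $a_\dashv$ | $a\in A^d\cap A^x$ | $c_{a_\dashv}<c_{a_\vdash}\wedge l_a\le\mathit{now}-\tau_{a_\vdash}\le u_a$ |
| $a_\dashv$ | $a\in A^{var}$ | $c_{a_\dashv}<c_{a_{\min}}$ |
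| $a_{\max}$ | $a\in A^{var}$ | $c_{a_{\max}}<c_{a_\dashv}$ |

There are no events. The processes are as follows.

- One process is always active. It increases $\mathit{now}$ at rate 1, and has $\dot q_L\mathrel{+}=q_L$ for every line $L$.
- Each line $L=(h,h',d)$ has the process $(y_L<d,\ \{\dot y_L\mathrel{+}=1,\ \dot\kappa_L\mathrel{+}=\kappa_L\})$.
- Each $a\in A^d$ has the *monitor* $(c_{a_\dashv}<c_{a_\vdash}\wedge\neg\gamma_a,\ \{\dot v\mathrel{+}=1\})$.

The construction takes polynomial time and does not depend on $\delta$. All the arithmetic it adds is linear. Between two actions each process switches at most once, so there is no Zeno behavior.

Given a valid plan for $\bar\Pi$, let $t_h^i$ be the time of the $i$-th occurrence of signal $h$. The *decoded plan* pairs starts and ends in order:

$$
\tilde\pi=\{(t_a^i,a,0)\mid a\in A^i\}\cup\{(t^i_{a_\vdash},a,t^i_{a_\dashv}-t^i_{a_\vdash})\mid a\in A^d\},
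$$

where $i$ ranges over the occurrences and the result is a multiset.

**Intuition on the delay lines.** Take $\delta=1$ and $d=3$. The debt doubles at every step, and $\kappa_L$ stops at 8. With starts at times 0 and 1, the debt after the actions at times $0,1,2$ is $1,3,6$. An end at time 3 leaves $12-8=4$, and an end at time 4 leaves $8-8=0$. Delaying the second end to time 5 would leave 8.

The debt records only the set of times at which a signal occurs. The number $z_h$ records how often it occurs at each of them. Comparing collections by evaluating a polynomial is the classical idea of fingerprinting (see Blum et al. 1994). Here the passage of time evaluates the polynomial, and the test is exact.

**Intuition on locks and monitors.** The three lock modes come from MSV. Storing times in the locks removes the need to reset them, as with the clock constraints of Gigante et al. (2022) and Wang and Abdulaziz (2025).

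We monitor invariants by a process so that states inside a happening are ignored. For example, two actions whose starts establish each other's invariants may have to start together. An event that aborts the run on a violation, as in MSV, fires between the two starts and rejects this valid plan.

## Theoretical Properties

We first analyze the delay lines and prove soundness and completeness. We then remove the dependence on $\delta$, reduce the plan length, add continuous effects, and prove the two limits.

Let $g(t)=(1+\delta)^{t/\delta}$ if $\delta>0$, and $g(t)=e^t$ if $\delta=0$. A fluent with $\dot q=q$ is multiplied by $g(t)$ during a wait of length $t\in\mathbb T_\delta$.

**Lemma 1.** *If $B,B'\subseteq\mathbb T_\delta$ are finite and $\sum_{t\in B}g(-t)=\sum_{t\in B'}g(-t)$, then $B=B'$.*

*Proof.* Let $\eta=\delta$ if $\delta>0$. Otherwise let $\eta=1/N$, where $N$ is a common denominator of $B\cup B'$. If $B\ne B'$, then $\xi=g(-\eta)$ is a root of the nonzero polynomial

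$$
\sum_{t\in B}Y^{t/\eta}-\sum_{t\in B'}Y^{t/\eta},
$$

whose coefficients are in $\{-1,0,1\}$.

If $\delta=0$, then $\xi=e^{-1/N}$ is transcendental, because $e$ is (Hermite 1873). This is a contradiction.

If $\delta>0$, divide the polynomial by the largest power of $Y$ that divides it. The leading and constant coefficients are then $\pm1$, so the only possible rational roots are $\pm1$. But $\xi=1/(1+\delta)$ is a rational in $(0,1)$. ∎

The fluents of a line depend only on the timed sequence of signals. The next lemma therefore applies whether or not the other preconditions hold.

**Lemma 2 (Delay line).** *Consider a time-ordered sequence of signals with times in $\mathbb T_\delta$, an end time $t_e$, and a line $L=(h,h',d)$. The following are equivalent.*

*(i) $y_L=d$ at each occurrence of $h'$, and the final state has $q_L=0$ and $z_h=z_{h'}$.*

*(ii) $h$ and $h'$ occur equally often, and $t^i_{h'}=t^i_h+d$ for all $i$.*

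*Proof.* Suppose $h$ occurs at $k$ distinct times, with multiplicities $m_1,\dots,m_k$ in temporal order. The final value of $z_h$ has binary expansion $10^{m_1-1}\cdots10^{m_k-1}$, and is zero if $k=0$. Thus $z_h=z_{h'}$ exactly when the two sequences of multiplicities agree. In particular, if $h'$ never occurs, both (i) and (ii) say that $h$ never occurs.

Suppose $h'$ occurs. Each of (i) and (ii) implies that $d\in\mathbb T_\delta$ and that $h'$ occurs only at times $t\ge d$. This is immediate for (ii). For (i), note that at time $t\in\mathbb T_\delta$ the value of $y_L$ is in $\mathbb T_\delta$ and at most $t$. So we may assume both facts.

Then $y_L=\min(t,d)$ and $\kappa_L=g(\min(t,d))$ at time $t$. Every occurrence of $h'$ thus sees $y_L=d$ and $\kappa_L=g(d)$. Let $B$ and $B'$ be the sets of times of $h$ and $h'$. Only occurrences with bit 1 change the debt, so its final value is

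$$
\sum_{t\in B}g(t_e-t)-g(d)\sum_{t\in B'}g(t_e-t)
=g(t_e)\Big(\sum_{t\in B}g(-t)-\sum_{t\in B'-d}g(-t)\Big).
$$

By Lemma 1, this is zero exactly when $B'=B+d$. Together with equality of the multiplicity sequences, that is statement (ii). ∎

The following standard exchange argument justifies pairing starts and ends in order.

**Lemma 3.** *In a temporal plan, let $b_1\le\dots\le b_k$ be the start times of $a\in A^d$ and $e_1\le\dots\le e_k$ its end times. Then $b_i+l_a\le e_i\le b_i+u_a$ for all $i$.*

*Proof.* The first $i$ ends belong to $i$ instances that start no later than $e_i-l_a$, so $b_i\le e_i-l_a$. The first $i$ starts belong to $i$ instances that end no later than $b_i+u_a$, so $e_i\le b_i+u_a$. ∎

**Theorem 1 (Soundness).** *For every $\delta\ge0$, every valid plan for $\bar\Pi$ decodes to a valid plan $\tilde\pi$ for $\Pi$.*

*Proof.* The goal makes starts and ends equally numerous, so $\tilde\pi$ is defined. We first check its durations.

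- For $a\in A^{fix}$, Lemma 2 gives $t^i_{a_\dashv}=t^i_{a_\vdash}+l_a$.
- For $a\in A^{var}$, Lemma 2 places the $i$-th $a_{\min}$ at $t^i_{a_\vdash}+l_a$ and the $i$-th $a_{\max}$ at $t^i_{a_\vdash}+u_a$. The counter preconditions put the $i$-th end after the former and before the latter.
- For $a\in A^d\cap A^x$, the counter preconditions make starts and ends alternate. At the $i$-th end we have $\tau_{a_\vdash}=t^i_{a_\vdash}$, so the duration is tested directly.

In the last case, the test $\tau_{a_\dashv}<\mathit{now}$ makes each start strictly later than the previous end. For $a\in A^i\cap A^x$, the test $\tau_a<\mathit{now}$ excludes simultaneous instances. This proves condition 6.

We have $\lambda_{f,\nu}=\mathit{now}$ exactly when an earlier occurrence at the current time has accessed $f$ in mode $\nu$, and $\lambda_{f,\nu}<\mathit{now}$ otherwise. So the lock preconditions all hold if and only if condition 5 does.

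Markers and processes do not change the fluents of $\Pi$. On those fluents, the run is therefore a sequential execution of $H_0,\dots,H_{m-1}$ that starts in $I$ and ends in a state satisfying $G$. With condition 5, this gives conditions 1–3.

While time passes from $t_j$ to $t_{j+1}$, the original fluents have the values $s_{j+1}$, and $c_{a_\vdash}-c_{a_\dashv}=r_a(t_j)$. No monitor is active before $t_0$ or after $t_{m-1}$. In both time models, the final value of $v$ is thus

$$
\sum_{j=0}^{m-2}(t_{j+1}-t_j)\cdot\big|\{a\in A^d\mid r_a(t_j)>0,\ s_{j+1}\not\models\gamma_a\}\big|. \tag{1}
$$

This is zero if and only if condition 4 holds. ∎

**Theorem 2 (Completeness).** *Let $\pi$ be a valid plan for $\Pi$ with $n$ instances. Suppose $\mathbb T_\delta$ contains its happening times and the bounds of the actions in $A^{var}$, as it always does for $\delta=0$. Then $\bar\Pi$ has a valid plan whose decoding has the same timed happenings as $\pi$. This plan has at most $4n$ actions, and at most $2n$ if $A^{var}=\emptyset$.*

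*Proof.* Take the timed snap actions of $\pi$. For each instance $(t,a,d)$ with $a\in A^{var}$, add $a_{\min}$ at $t+l_a$ and $a_{\max}$ at $t+u_a$. Sort the signals by time. At equal times put the markers $a_{\min}$ first, then the snap actions, then the markers $a_{\max}$. Give each occurrence the bit determined by the state, and let $t_e$ be the last time (0 if $n=0$). All times are in $\mathbb T_\delta$, and the length bounds are immediate.

Every line satisfies statement (ii) of Lemma 2. So the tests on $y_L$ and the goals on $q_L$ and $z_h$ hold.

For $a\in A^{var}$, Lemma 3 and the tie-breaking order put the $i$-th end after the $i$-th $a_{\min}$ and before the $i$-th $a_{\max}$. So the counter preconditions hold. For exclusive actions, the further preconditions follow from condition 6 and the duration bounds.

The locks hold by condition 5. The original preconditions and $G$ hold by conditions 1–3 and 5. Starts and ends are equally numerous, and $v=0$ by (1) and condition 4. ∎

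### Completeness for every quantum

To remove the hypothesis on $\delta$, we let the planner choose a time scale by waiting. Representing dense time with a guessed denominator is an idea used in verification by Hojjat et al. (2014).

Let $D$ be the product of the denominators of all duration bounds. We obtain $\hat\Pi$ from $\bar\Pi$ by the following *calibration*.

- Add a Boolean fluent $\mathit{go}$, initially false, and a numeric fluent $\sigma$, initially 0.
- Add $\mathit{go}$ to the goal and to every existing precondition.
- Replace each duration bound $d$ by the linear term $d\sigma$. These bounds occur only in preconditions.
- Add the process $(\neg\mathit{go},\{\dot\sigma\mathrel{+}=D\})$ and the action $\mathit{begin}=(\neg\mathit{go}\wedge\sigma>0,\{\mathit{go}:=\top\})$.

If $\mathit{begin}$ occurs at time $t_*$, we decode a later time $t$ as $(t-t_*)/(Dt_*)$.

**Theorem 3 (Every time model).** *The problem $\hat\Pi$ is computable in polynomial time, has no events, and does not depend on $\delta$. For every $\delta\ge0$ the following hold.*

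*(a) Every valid plan for $\hat\Pi$ decodes to a valid plan for $\Pi$.*

*(b) For every valid plan for $\Pi$ with $n$ instances, some valid plan for $\hat\Pi$ decodes to the same timed happenings. It has at most $4n+1$ actions, and at most $2n+1$ if $A^{var}=\emptyset$.*

*(c) Let $\delta>0$, and let $u$ be the largest duration bound (0 if there is none). If $\Pi$ has a valid plan with $n\ge1$ instances and makespan $M$, then $\hat\Pi$ has a valid plan with the length bound of (b) and at most $2n(D(M+u)+2)$ time steps.*

*Proof.* Let $\Pi_\sigma$ be $\Pi$ with all duration bounds multiplied by $\sigma$. Multiplying times and durations by $\sigma$ is a bijection between the valid plans of $\Pi$ and those of $\Pi_\sigma$.

A valid plan for $\hat\Pi$ starts with its only occurrence of $\mathit{begin}$, at some time $t_*>0$. Until then only $\sigma$ changes, and afterwards $\sigma$ keeps the value $Dt_*$. The rest of the run, shifted by $-t_*$, is exactly a run of the compilation of $\Pi_\sigma$. Theorem 1 gives (a).

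For (b), let $\eta=\delta$ if $\delta>0$, and $\eta=1$ otherwise. Choose an integer $K\ge1$ such that $KDt$ is an integer for every happening time $t$. Put $t_*=K\eta$, so that $\sigma=DK\eta$. All scaled happening times and bounds are multiples of $\eta$, and Theorem 2 applies to $\Pi_\sigma$.

For (c), we round the plan as in the region construction of Alur and Dill (1994). The numbers $Dt_j$ have at most $2n$ distinct fractional parts. Let $\rho_j\in\{0,\dots,2n-1\}$ be the rank of the fractional part of $Dt_j$ among them. Move $t_j$ to

$$
t_j'=\frac1D\Big(\lfloor Dt_j\rfloor+\frac{\rho_j}{2n}\Big).
$$

This preserves the integer parts of the $Dt_j$ and the order of their fractional parts. Hence it preserves the sign of $Dt_j-Dt_k-c$ for every integer $c$. The order of the happenings and the duration bounds are therefore respected, and the plan stays valid. Its makespan is less than $M+1/D$.

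Apply (b) to this plan with $K=2n$. The last signal occurs within $K+DK(M+1/D+u)$ steps, which is the stated bound. ∎

Lemma 1 uses the rationality of time stamps. If real time stamps are admitted in continuous time, one periodic event recovers (a) and (b). Add to $\hat\Pi$ a clock that starts at 0, always has rate 1, and is reset by an event on reaching 1. Require every action to find this clock at 0. All actions then occur at integer times, so the proof of (a) applies. The plans built for (b) already have integer times.

### Doubling the plan length

When the quantum is known, the markers can be generated by events. This recovers the factor 2 of MSV with unrestricted self-overlap.

**Theorem 4.** *Given $\Pi$ and $\delta>0$, one can compute in polynomial time a PDDL+ problem that satisfies (a) and (b) of Theorem 3 for this $\delta$, with at most $2n+1$ actions and $2n$ event firings.*

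*Proof.* We modify $\bar\Pi$, assuming that $\delta$ divides all duration bounds. Afterwards we calibrate as above, with the events also requiring $\mathit{go}$. Calibration enforces the assumption, since $d\sigma=(Dd)t_*\in\delta\mathbb N$, and adds one action.

For each $a\in A^{var}$, delete the marker actions and the goals of the two lines of $a$. For each such line $L=(a_\vdash,h',d)$, change the rates of $q_L$ and $\kappa_L$ to $q_L/\delta$ and $\kappa_L/\delta$. These fluents now double at each step in which their process is active.

Add fluents $p_L$ and $w_L$, initially 0 and 1. They store a queue of bits $\beta_1\cdots\beta_k$ as $p_L=\sum_i\beta_i2^{-i}$ and $w_L=2^{-k}$. A start with bit $\beta$ appends it through the effects $p_L\mathrel{+}=\beta w_L/2$ and $w_L:=w_L/2$. Two events remove bits:

$$
\begin{aligned}
&\big(y_L=d\wedge q_L\ge\kappa_L,\ \{q_L\mathrel{+}=-\kappa_L,\ p_L:=2p_L-1,\ w_L:=2w_L,\ c_{h'}\mathrel{+}=1\}\big),\\
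&\big(w_L<1\wedge p_L<\tfrac12,\ \{p_L:=2p_L,\ w_L:=2w_L,\ c_{h'}\mathrel{+}=1\}\big).
\end{aligned}
$$

The second event is applicable exactly when the queue begins with 0. Finally, add the process $(c_{a_\dashv}<c_{a_{\max}},\{\dot v\mathrel{+}=1\})$.

We claim that the following holds whenever the events have settled at time $t$. Let $B$ be the set of times of the starts of $a$ applied so far.

- The queue holds, in order, the bits of the starts at times in $(t-d,t]$. In particular, it is empty or begins with 1.
- $q_L=\sum_{b\in B\cap(t-d,t]}2^{(t-b)/\delta}$, which is less than $2^{d/\delta}$.
- $c_{h'}$ is the number of starts at times up to $t-d$.

The claim holds initially. A start preserves it and triggers no event, because $y_L=d$ implies $\kappa_L=2^{d/\delta}$.

On arrival at a new time $t$, the debt is the sum of the distinct powers $2^{(t-b)/\delta}$ over $b\in B\cap[t-d,t)$. So the first event is applicable exactly when $t-d\in B$. It then removes that power and the leading 1, and becomes inapplicable. The second event removes the zeros that follow, which are the remaining starts at $t-d$. This proves the claim. Different lines do not affect each other's events.

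The precondition $c_{a_\dashv}<c_{a_{\min}}$ of the $i$-th end now says that $t^i_{a_\dashv}\ge t^i_{a_\vdash}+l_a$. The new process contributes to $v$ exactly when $t^i_{a_\dashv}>t^i_{a_\vdash}+u_a$ for some $i$. The rest of the proofs of Theorems 1 and 2 applies with the markers omitted. Each instance needs at most two actions and causes at most two event firings. ∎

### Continuous effects

We now allow each $a\in A^d$ to have a polynomial rate $e_{a,x}$ for each $x\in X$, as in level 4 of PDDL 2.1. Between $t_j$ and $t_{j+1}$, the state follows

$$
\dot x=\sum_a r_a(t_j)\,e_{a,x},
$$

starting from the result of $H_j$. The solution must exist on the closed interval, and its final value is the state to which $H_{j+1}$ is applied. The goal is tested on the result of the last happening.

Say that $t$ is *inside* $a$ if some instance of $a$ starts strictly before $t$ and ends strictly after $t$. Equivalently, there are fewer ends of $a$ up to and including $t$ than starts strictly before $t$. Condition 4 is replaced by two requirements for every $t$ inside $a$:

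- (4a) $\gamma_a$ holds on arrival at $t$;
- (4b) if there is a happening at $t$, then $\gamma_a$ also holds after it.

The monitors alone no longer suffice, because an invariant can fail at a single instant.

**Theorem 5.** *For problems with polynomial continuous effects, there is a polynomial-time compilation for which Theorems 1 and 2 hold with $\delta=0$, with at most $6n$ actions and $n$ event firings.*

*Proof.* Extend $\bar\Pi$ with an always active process for each $a\in A^d$, with effects $\dot x\mathrel{+}=(c_{a_\vdash}-c_{a_\dashv})e_{a,x}$. Add a Boolean fluent $\mathit{open}$, initially false, a fluent $\tau_*$, initially $-1$, and counters $o_a,b_a$, initially 0.

The actions representing snap actions now also require $\tau_*<\mathit{now}$ and set $\mathit{open}:=\top$. The goal also requires $\neg\mathit{open}$. Add the action

$$
\mathit{close}=\Big(\mathit{open}\wedge\bigwedge_a(c_{a_\dashv}<o_a\to\gamma_a),\ \{\mathit{open}:=\bot,\ \tau_*:=\mathit{now}\}\cup\{o_a:=c_{a_\vdash}\mid a\in A^d\}\Big).
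$$

For each $a\in A^d$, add the event

$$
\varepsilon_a=\big(\neg\mathit{open}\wedge\tau_*<\mathit{now}\wedge v=0\wedge c_{a_\dashv}<c_{a_\vdash}\wedge b_a<c_{a_\vdash}\wedge\neg\gamma_a,\ \{b_a:=c_{a_\vdash}\}\big).
$$

Finally, add the process $(\mathit{open}\vee\bigvee_a c_{a_\dashv}<b_a,\ \{\dot v\mathrel{+}=1\})$. The event demands that all started instances of $a$ end before time passes again.

*There is no Zeno behavior.* Between consecutive actions, the original fluents solve a polynomial differential equation. Whenever the solution exists on the closed interval, it is analytic there. So the times at which $\gamma_a$ fails form finitely many points and intervals, and each monitor switches finitely often.

If $c_{a_\dashv}<c_{a_\vdash}$, the monitor makes $v$ positive throughout each such interval, except possibly at its left end. Hence $\varepsilon_a$ can be applicable at only finitely many instants, and there is an earliest one if there is any. A firing disables $\varepsilon_a$ until the next start of $a$, so there are at most $n$ firings. The events do not affect one another.

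*Soundness.* The arguments for durations, interference and exclusivity are unchanged. The original fluents follow the trajectory of $\tilde\pi$, so only (4a) and (4b) remain.

A valid run has $v=0$ throughout, so time never passes while $\mathit{open}$ holds. By the goal and the test on $\tau_*$, each happening is followed, at the same time, by exactly one $\mathit{close}$. At that point $o_a$ counts the starts strictly before the current time, and $c_{a_\dashv}$ counts the ends up to and including it. The precondition of $\mathit{close}$ is therefore exactly (4b).

Suppose (4a) fails at a time $t$ inside $a$. On arrival at $t$, all conjuncts in the precondition of $\varepsilon_a$ hold, except possibly $b_a<c_{a_\vdash}$. We always have $b_a\le c_{a_\vdash}$. So once the events have settled, $b_a$ equals the number of starts before $t$. Since $t$ is inside $a$, we still have $c_{a_\dashv}<b_a$ after all actions at $t$, and the plan continues beyond $t$. Then $v$ becomes positive, a contradiction.

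*Completeness.* Take the plan built in Theorem 2 and insert $\mathit{close}$ after the snap actions of each happening. This adds at most $2n$ actions, and they are applicable by (4b). By (4a), no monitor is active strictly between happenings.

After a snap action and until time passes, either $\mathit{open}$ or $\tau_*=\mathit{now}$ holds. Markers do not affect the precondition of $\varepsilon_a$. So $\varepsilon_a$ can fire only on arrival at a time $t$ with $\gamma_a$ false. By (4a), this $t$ is not inside $a$, so all $b_a$ instances started before $t$ have ended before time passes. Hence $v$ remains 0. The other preconditions and goals hold as in Theorem 2. ∎

### Two limits

Our construction rescales time and uses exponential growth. The last two results explain these choices.

**Theorem 6.** *No computable function assigns to each problem $\Pi$ a quantum $\delta>0$ such that, if $\Pi$ is solvable, it has a valid plan with all happening times in $\mathbb T_\delta$. This holds even if all actions are exclusive.*

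*Proof.* Take a deterministic two-counter machine. Halting is undecidable for such machines (Minsky 1967). Represent the counters and the control location by numeric fluents, and take the halting location as the goal.

Represent each transition by an instantaneous action that assigns the location and also requires a Boolean fluent $\mathit{on}$, initially false. Add one action of duration 1 that sets $\mathit{on}$ at its start and clears it at its end. A second Boolean fluent ensures that this action is used at most once.

Transitions interfere with each other and with both ends of the durative action. If the machine halts after $k\ge1$ steps, the problem is solvable, and every valid plan has $k$ happenings strictly inside an interval of length 1. A plan on $\mathbb T_\delta$ thus gives $k<1/\delta$. Computing $\delta$ and simulating $\lceil1/\delta\rceil$ steps would decide halting. ∎

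In particular, no computable choice of $\delta$ makes the compilation of MSV complete, since its decoding keeps time stamps.

For the second limit, let $\Pi_0$ have goal $\top$ and a single non-exclusive action $a$ of duration 1, with no conditions or effects. Consider a PDDL+ problem $Q$ in which some actions and events are labeled $a_\vdash$ or $a_\dashv$. Say that $Q$ *represents* $\Pi_0$ if the following holds for every $\delta=1/N$: the timed labels of the valid runs of $Q$ are exactly the timed happenings of the valid plans for $\Pi_0$ on $\mathbb T_\delta$.

Let $R(n,N)$ be the least number such that every plan with $n$ instances on this grid is represented by a run with at most that many actions and event firings. By Theorems 1 and 2, $\bar\Pi_0$ represents $\Pi_0$ with $R(n,N)=2n$.

**Theorem 7.** *Let $Q$ represent $\Pi_0$, with $k\ge1$ numeric fluents and constant process rates.*

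*(a) If all numeric effects are affine, then $R(k+1,N)=\Omega(\log N)$. So no bound depending only on $n$ exists.*

*(b) If all numeric effects assign or add constants, as the auxiliary effects of MSV do, then $R(n,2n)=2^{\Omega(n)}$.*

The proof splices runs, in the spirit of the observation of Alur and Dill (1994) that finitely many clocks cannot remember unboundedly many time stamps. A related inexpressibility result for linear hybrid automata appears in arXiv:2612.08143.

*Proof.* Let $n\ge1$ and $R=R(n,N)$, which we may assume finite. For each $n$-element set $B\subseteq\{0,1/N,\dots,(N-1)/N\}$, consider the plan that starts $a$ at the times in $B$. Fix a run representing it with at most $R$ actions and event firings. Let $s_B$ be the state of this run on arrival at time 1.

Suppose $s_B=s_{B'}$. Following the first run until time 1 and the second afterwards gives a valid run with starts $B$ and ends $B'+1$. This forces $B=B'$. There are therefore $\binom Nn$ distinct states $s_B$.

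Consider the initial values, the rates and the coefficients in the effects of $Q$. Choose a common denominator $C$ of these numbers that exceeds 1 plus the sum of their absolute values. Waiting until time 1 changes a fluent by at most $C$ in total, in multiples of $1/(NC)$. Let $\phi$ be the number of Boolean fluents.

In case (a), an action or event multiplies a common denominator of the state by at most $C$. It also multiplies a bound (at least 1) on the absolute values by at most $C$. So each numeric value in $s_B$ is a multiple of $1/(NC^{R+1})$ with absolute value at most $2C^{R+1}$. Hence

$$
\binom Nn\le2^\phi\big(5NC^{2R+2}\big)^k.
$$

For $n=k+1$, the left side is $\Omega(N^{k+1})$, which gives $R=\Omega(\log N)$.

In case (b), each value is a multiple of $1/(NC)$ with absolute value at most $C(R+2)$. For $N=2n$ we obtain

$$
2^n\le\binom{2n}{n}\le2^\phi\big(4nC^2(R+2)+1\big)^k,
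$$

which gives $R=2^{\Omega(n)}$. ∎

## Conclusion

We have shown that temporal numeric planning with constant duration bounds compiles into PDDL+ in polynomial time and with linear plan length, even when actions overlap themselves without bound. One event-free problem is sound and complete for every time quantum and for continuous time. For a given quantum, a variant at most doubles the plan length, apart from one initial action. In continuous time, the approach extends to polynomial continuous effects.

The delay lines rely on exact arithmetic, and we have not evaluated them experimentally. Exclusive actions need no delay lines, so this concern is limited to problems that allow self-overlap. Two questions remain open. The first is whether self-overlapping actions with state-dependent durations admit a similar compilation. The second is whether the factor 4 can be reduced in continuous time.

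## References

Alur, R.; and Dill, D. L. 1994. A Theory of Timed Automata. *Theoretical Computer Science* 126(2): 183–235.

Blum, M.; Evans, W.; Gemmell, P.; Kannan, S.; and Naor, M. 1994. Checking the Correctness of Memories. *Algorithmica* 12: 225–244.

Cardellini, M.; Maratea, M.; Percassi, F.; Scala, E.; and Vallati, M. 2024. Taming Discretised PDDL+ through Multiple Discretisations. In *ICAPS 2024*.

Fox, M.; and Long, D. 2003. PDDL2.1: An Extension to PDDL for Expressing Temporal Planning Domains. *Journal of Artificial Intelligence Research* 20: 61–124.

Fox, M.; and Long, D. 2006. Modelling Mixed Discrete-Continuous Domains for Planning. *Journal of Artificial Intelligence Research* 27: 235–297.

Gigante, N.; Micheli, A.; Montanari, A.; and Scala, E. 2022. Decidability and Complexity of Action-Based Temporal Planning over Dense Time. *Artificial Intelligence* 307: 103686.

Hermite, C. 1873. Sur la fonction exponentielle. *Comptes rendus de l'Académie des Sciences* 77.

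Hojjat, H.; Rümmer, P.; Subotic, P.; and Yi, W. 2014. Horn Clauses for Communicating Timed Systems. arXiv:1412.1153.

Micheli, A.; Scala, E.; and Valentini, A. 2026. Compiling Temporal Numeric Planning into Discrete PDDL+. In *ICAPS 2026*, 399–403. Extended version: arXiv:2603.12188.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

*On the Inexpressibility of Maximum Latency in TPTL and LHA*. 2026. arXiv:2612.08143.

Wang, D.; and Abdulaziz, M. 2025. Formally Verified Certification of Unsolvability of Temporal Planning Problems. arXiv:2510.10189.
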